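# LEARNING FROM THE PATH OF PLAY: INFORMATION STRUCTURE AND CONVERGENCE TO EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learning foundation for Nash equilibrium has to establish two things: that play settles down, and that what it settles on is an equilibrium. In extensive-form games, attention has gone mostly to the second. Fudenberg and Kreps (1995) showed that players who see only the path of play can remain wrong about what would happen off it. Fudenberg and Kreps (1994) gave conditions on experimentation under which such errors cannot support a non-Nash steady state, but they left aside whether any steady state emerges. The work on large populations (Fudenberg and Levine, 1993; Clark, Fudenberg, and He, 2022; Fudenberg and He, 2026) also takes steady states as its object.

For games in strategic form, the first question has two classical answers. Fictitious play approaches equilibrium in every two-player zero-sum game (Robinson, 1951) and in every game of common interests (Monderer and Shapley, 1996). One might expect both theorems to carry over once the players experiment enough to observe every information set. This paper determines exactly which information structures preserve the first theorem, and shows that the second fails.

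We use the model of Fudenberg and Kreps. Beliefs about each information set approach the frequencies observed there, and behavior approaches a best response, apart from experiments that take up a vanishing share of the time. We describe an information structure by a *protocol*, which lists the moves and says which earlier moves each one sees. A protocol is *staged* if it consists of successive stages of simultaneous moves, with everything done or known in one stage visible in all later stages.

Our main result, Proposition 7.1, is a dichotomy.

- If the protocol is staged, then in every zero-sum game, players who experiment enough and optimize at every information set approach equilibrium with probability one.
- If it is not staged, there is an open set of zero-sum games with that protocol in which *no* learning rule of this kind converges with probability one, provided only that every finite history has positive probability.

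The second half allows the rule to be tailored to the game, with any vanishing rate of experimentation.

The obstacle lies on the path of play. When a player's choices affect how often his rival is observed, his data overweight some periods and underweight others. The resulting bias can supply the momentum for a permanent cycle. We first construct such a cycle in a signaling game. We then show that every protocol that is not staged can reproduce it, even if Nature has no moves, because a rival's threat to guess a hidden action makes that action behave like a random type.

Common interests require a different construction (Proposition 8.1). There the players reach an efficient strict equilibrium, stay until it accounts for most of their history, and abandon it. They do this infinitely often.

The closest earlier results are positive. Hendon, Jacobsen, and Sloth (1996) study fictitious play that is updated at all information sets, reached or not. Heinrich, Lanctot, and Silver (2015) choose weights that reproduce strategic-form fictitious play and so inherit Robinson's theorem. Heinrich and Silver (2015) use frequencies at visited information sets and report that their algorithm approaches equilibrium in small poker games. Pérolat, Piot, and Pietquin (2018) and Sayin, Parise, and Ozdaglar (2022) prove convergence for variants of fictitious play in multistage and stochastic games with a public state. The positive half of our dichotomy uses familiar methods and is in the spirit of these last results. Our main contribution is the converse, which says that no other protocol will do.

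Sections 2 and 3 describe learning models and protocols. Section 4 gives a criterion under which all learning models fail at once. Sections 5 and 6 verify it for protocols that are not staged, and Section 7 proves the dichotomy. Section 8 treats common interests.

## 2. Preliminaries

### 2.1. The stage game

Two players repeatedly play a finite extensive-form game with perfect recall. Nature moves first, with a known distribution of full support. The set of terminal nodes is $Z$, and $A(h)$ is the set of actions at the information set $h$. A strategy profile $\pi$ induces an outcome $\rho(\pi)\in\Delta(Z)$. In a zero-sum game we record only the payoff of player 1. Norms are $\ell^1$ norms.

For $\mu\in\mathbb R_+^Z$, let $\mu(h)$ and $\mu(a)$ be the masses of the terminal nodes that follow $h$ and $a$. A behavior strategy $\pi^i$ is *consistent* with $\mu$ if $\pi^i(a)\mu(h)=\mu(a)$ for every information set $h$ of player $i$ and every $a\in A(h)$.

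### 2.2. Histories

Both players observe the terminal node after each round. Let $\kappa_t\in\mathbb R_+^Z$ count the terminal nodes of the first $t$ rounds. The *empirical profile* $\beta_t$ is given by $\beta_t(a)=\kappa_t(a)/\kappa_t(h)$, and is uniform where $\kappa_t(h)=0$. Play *converges* if the distance from $\beta_t$ to the set of Nash equilibria tends to zero.

### 2.3. Beliefs and behavior

After each finite history, each player has a *belief*, which is a probability distribution over his rival's behavior strategies, and an *intended* behavior strategy. From the intended strategy he draws a pure *plan*. He follows the plan unless he *experiments*, that is, overrides it at an information set that has been reached. Given the history, all randomizations are independent across players and information sets, and independent of Nature.

**Definition.** These rules form a *learning model* if the following conditions hold.

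(E) Along every infinite history, for every information set $h$ of the rival that is visited infinitely often and every $\epsilon>0$, the probability that the belief assigns to $\{\pi:\|\pi(h)-\beta_t(h)\|<\epsilon\}$ tends to one.

(M) For some sequence $\epsilon_t\to0$, the intended strategy after any history of length $t$ is an $\epsilon_t$-best response to the belief, and at most $\epsilon_t t$ of the first $t$ rounds contain an experiment.

The model has *full support* if every finite history has positive probability.

Condition (E) is the strong asymptotic empiricism of Fudenberg and Kreps (1994). Condition (M) follows from their asymptotic myopia, with either calendar-time or experience-time limits on experiments. Full support holds if each action always has some small probability. It excludes players who are told a mixed equilibrium and schedule their actions to match it.

Our negative results cover every model with full support, in the following sense.

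**Definition.** A game *resists learning* if the following holds for all pairs of payoff functions in some neighborhood of its own. For every learning model with full support and every $p<1$, there is a finite history conditional on which, with probability at least $p$, $\beta_t$ is eventually bounded away from the Nash equilibria and $\kappa_t/t$ is eventually bounded away from the Nash outcomes.

For the positive result, the players must reach every information set and behave sensibly there.

**Definition.** A learning model with full support is *thorough* if:

(a) beliefs are independent across information sets and have completely mixed means;

(b) the intended strategy is $\epsilon_t$-optimal conditional on reaching each of the player's information sets; and

(c) almost surely, every information set is visited infinitely often, and experiments there make up a vanishing fraction of the visits.

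Thorough models exist in every game. Update independent uniform priors by Bayes' rule, and take a strategy that is optimal at every information set. At date $t$, mix it at each information set with the uniform distribution, giving the latter weight $t^{-1/n}$, where $n$ bounds the number of moves on a path. Each terminal node then has conditional probability at least a constant times $1/t$, so the conditional Borel–Cantelli lemma gives (c). Fudenberg and Kreps (1994, Section 7) use the same device.

## 3. Protocols and stages

A *protocol* is a finite list of moves, each belonging to Nature or to a player, together with the set of earlier moves that each move *sees*. Nature's moves come first and see nothing. We impose two conditions.

(P1) A move sees all earlier moves of the same player, and everything that they see.

(P2) If two moves of one player see the same moves of Nature and of the rival, then any move of the rival that sees the later one also sees the earlier one.

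The first is perfect recall. The second is a convention: such moves are components of a single decision, and we list them in the order in which the rival learns them.

A game with a given protocol assigns a finite nonempty action set to each move, a joint distribution of full support to Nature's moves, and payoffs to complete lists of actions. An information set is a move together with the actions taken at the moves it sees.

**Definition.** A protocol is *staged* if the players' moves can be divided into a sequence of stages so that each move sees all moves of earlier stages and everything those moves see, but sees no move of the rival in its own stage.

Games of perfect information, simultaneous-move Bayesian games, and multistage games with observed actions all have staged protocols. There are just four obstructions.

**Lemma 3.1.** *Suppose a protocol is not staged. Then, with the players suitably numbered, there are a move $M$ of player 1, a move $R$ of player 2, and a move $Y$, such that $R$ sees $M$ but not $Y$, and one of the following holds.*

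*(a) $Y$ belongs to Nature and is seen by $M$.*

*(b) $Y$ belongs to player 1 and is seen by $M$. Some move $W$ of Nature is seen by $M$ and $R$ but not by $Y$.*

*(c) $Y$ belongs to player 1 and is seen by $M$. Some move $W$ of player 2, which sees neither $Y$ nor $M$, is seen by $M$ and $R$ but not by $Y$.*

*(d) $Y$ belongs to player 1 and sees $M$ but not $R$. Some move $W$ of player 2, which sees neither $Y$ nor $M$, is seen by $R$ but not by $Y$ or $M$.*

*Proof.* Suppose first that seeing is not transitive, so that some $R$ sees $M$ and $M$ sees $Y$, but $R$ does not see $Y$. By (P1), we may take $M$ to belong to player 1 and $R$ to player 2, and $Y$ does not belong to player 2. If $Y$ belongs to Nature, we have (a). Otherwise, by (P2), $M$ sees a move $W$ of Nature or of player 2 that $Y$ does not see. If $W$ belongs to player 2, then (P1) gives (c). If $W$ belongs to Nature and $R$ sees it, we have (b). If $R$ does not see it, we have (a) with $W$ in place of $Y$.

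Now suppose that seeing is transitive, and write $v<v'$ when $v'$ sees $v$. Join two of the players' moves by an edge if neither sees the other. Every edge joins moves of different players. By transitivity, a move comparable with both ends of an edge is above both or below both. The connected components are therefore linearly ordered, and each move sees all moves of earlier components and everything they see.

Since the protocol is not staged, some component contains comparable moves of different players. A shortest path between them has at least three edges. Let $v_0,v_1,v_2,v_3$ be its first four vertices. Nonconsecutive ones are comparable, and by reversing the labels we may assume that $v_0<v_3$. Then $v_0<v_2$, since otherwise $v_2<v_3$. Likewise $v_1<v_3$, since otherwise $v_0<v_1$. This is (d), with $(M,W,Y,R)=(v_0,v_1,v_2,v_3)$. ∎

## 4. Traps

We next reduce the behavior of all learning models to a deterministic question. The method follows the theory of stochastic approximation for differential inclusions (Benaïm, Hofbauer, and Sorin, 2005; Faure and Roth, 2010). We give a direct proof, partly because (E) provides no uniformity across histories.

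A pure strategy is *justified at* $\mu$ if it is a best response to some belief concentrated on strategies consistent with $\mu$. A terminal node is justified at $\mu$ if some pair of justified strategies reaches it with positive probability. We call $\mu$ *stationary* if every node in its support is justified at $\mu$. If a Nash equilibrium is consistent with $\mu$, it reaches every node in the support of $\mu$, and so $\mu$ is stationary.

For $\mu\in\Delta(Z)$, a pure strategy is *$\epsilon$-justified* if it is an $\epsilon$-best response to a belief that gives probability at least $1-\epsilon$ to strategies with $|\pi(a)\mu(h)-\mu(a)|\le\epsilon$ for all of the rival's $h$ and $a\in A(h)$. Weak compactness of the space of beliefs gives the following at once.

**Lemma 4.1.** *If a strategy is $\epsilon_n$-justified at $\mu_n$, where $\epsilon_n\to0$ and $\mu_n\to\mu$, then it is justified at $\mu$.*

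Let $D\subseteq\Delta(Z)$ be a compact convex set that contains $\rho(s^1,s^2)$ whenever each pure strategy $s^i$ is a best response to some belief. A *fluid path* is a Lipschitz function $\mu:[1,T]\to\mathbb R_+^Z$ with $\mu(1)\in D$ such that, for almost every $\tau$, the derivative $\dot\mu(\tau)$ lies in $D$ and is supported on nodes justified at $\mu(\tau)$. Note that $\mu(\tau)/\tau\in D$.

**Definition.** A *trap* consists of such a set $D$, a nonempty compact set $C\subseteq D$, and a number $T\ge2$, such that every fluid path starting in $C$

(i) is never stationary, and

(ii) has $\mu(\tau)/\tau$ in the interior of $C$, relative to $D$, for some $\tau\in[2,T]$.

**Proposition 4.1.** *A game that has a trap resists learning.*

*Proof.* By Lemma 4.1, a node that is not justified at some point is not justified near it. Hence the stationary distributions form a closed set, and uniform limits of fluid paths are fluid paths. The values $\mu(\tau)/\tau$ along fluid paths from $C$ thus form a compact set $K$, at some distance $3d>0$ from the stationary distributions. Lemma 4.1 also shows that the stationary distributions for nearby payoffs lie within $d$ of the original ones.

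It therefore suffices to keep $\kappa_t/t$ within $d$ of $K$. Nash outcomes are stationary, and if a Nash equilibrium were a limit point of $\beta_t$, it would be consistent with a limit point of $\kappa_t/t$.

Fix a small $\epsilon>0$, and let the actual payoffs be within $\epsilon/4$ of the original ones. Justification will always refer to the original payoffs. We take $\epsilon$ so small that any pure $\epsilon$-best response to a belief is an exact best response to some belief.

*Step 1: Uniformly accurate beliefs.* Fix an information set $h$ and a tolerance, and call the belief about $h$ accurate if it meets (E) to within that tolerance. Every finite history has an extension after which this belief is accurate on all continuations. Otherwise we could alternately extend the history to visit $h$ and to make the belief inaccurate, obtaining an infinite history that violates (E).

Apply this to each information set in turn. We get a history after which, on every continuation, each belief gives probability at least $1-\epsilon$ to strategies within $\epsilon$ of $\beta_t$ at all of the rival's information sets. Choose $\mu^\circ\in C$, and extend this history to a length $n$, as large as we like, with $\|\kappa_n/n-\mu^\circ\|\le\epsilon$. By full support, we may condition on it.

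*Step 2: An auxiliary process.* Call a date $t>n$ *good* if both plans in $s_t$ are $\epsilon$-justified at $\kappa_{t-1}/(t-1)$. For large $n$, (M) and Markov's inequality show that each date is good with conditional probability at least $1-\epsilon$. Put $\tilde\kappa_n=n\mu^\circ$, and let $\tilde\kappa_t-\tilde\kappa_{t-1}$ equal $\rho(s_t)$ at good dates and $\mu^\circ$ at other dates. Then $\tilde\kappa_t/t\in D$.

By Azuma's inequality and a union bound, the following hold for all $t>n$, with probability tending to one as $n\to\infty$. At most $2\epsilon t$ of the dates in $(n,t]$ are not good, and the count vector of the planned terminal nodes over these dates is within $\epsilon t$ of the sum of the $\rho(s)$ over these dates. Since there are at most $\epsilon t$ rounds with experiments, on this event
$$\|\kappa_t-\tilde\kappa_t\|\le8\epsilon t\qquad\text{for all }t\ge n.\tag{4.1}$$

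*Step 3: Return to $C$.* We claim that on this event, if $\epsilon$ is small and $n$ is large, then for every $m\ge n$ with $\tilde\kappa_m/m\in C$:

- some fluid path $\mu$ from $C$ satisfies $\|\kappa_t/m-\mu(t/m)\|\le d$ for $m\le t\le Tm$; and
- $\tilde\kappa_{m'}/m'\in C$ for some $m'\in[2m,Tm]$.

If not, take counterexamples with $\epsilon\to0$ and $m\to\infty$. Along a subsequence, the interpolated functions $\tau\mapsto\tilde\kappa_{\tau m}/m$ converge uniformly to a function $\mu$ that starts in $C$ and has derivatives in $D$. Suppose $z$ is not justified at $\mu(\tau)$. By Lemma 4.1 and (4.1), eventually no good date $t$ with $t/m$ near $\tau$ has $\rho(s_t)(z)>0$. The other dates are negligible, so the $z$-coordinate of $\mu$ is constant near $\tau$. Thus $\mu$ is a fluid path. The first assertion now follows from (4.1). The second follows from (ii), with $m'=\lfloor\tau m\rfloor$. This is a contradiction.

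Applying the claim repeatedly, starting with $m=n$, keeps $\kappa_t/t$ within $d$ of $K$ forever. ∎

Since $d$ can be replaced by any smaller number, the proof also shows that play can be made to follow successive fluid paths as closely as we please.

## 5. A cycle in a signaling game

*Example 5.1.* Player 1 has three equally likely types and chooses In or Out. Out ends the game, and pays $0$ to types 1 and 2 and $-2N$ to type 0. After In, player 2 chooses a response $j$ without seeing the type. The game is zero-sum, with the following payoffs $U_{yj}$.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| type 0 | $-N-4$ | $-N$ | $N$ |
| type 1 | $2N+4$ | $2N$ | $-2N$ |
| type 2 | $0$ | $-3$ | $1$ |

For large $N$, type 0 always enters, and types 0 and 1 together play something close to matching pennies against player 2. Type 2 has little at stake, but he affects how quickly evidence about player 2 accumulates. In the cycle below, he stays out mostly while type 1 is losing. Type 1 then hears the bad news too slowly.

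**Proposition 5.1.** *For large $N$, this game has a trap in which $D$ is the set of distributions giving each type mass $1/3$, and In has positive mass throughout $C$.*

*Proof.* Let $P_y$ be three times the mass with which type $y$ enters, and let $Q_j$ be the mass of response $j$. Player 2 minimizes $S_j=\sum_yP_yU_{yj}$. Define
$$x_1=(1+2/N)Q_1+Q_2-Q_3,\qquad x_2=Q_3/3-Q_2,$$
$$x_3=\frac{S_1-S_2}{3}=\frac43(P_1-P_0)+P_2,\qquad x_4=\frac{S_2-S_3}{2N}=2P_1-P_0-\frac{2P_2}{N}.$$
Type 1 enters when $x_1>0$ and stays out when $x_1<0$. Type 2 is governed by $x_2$ in the same way. The best response of player 2 is determined by the signs of $x_3$, $x_4$, and $x_4+3x_3/(2N)$.

First set $1/N=0$ in these rules. Player 2 then chooses response 3 when $x_4>0$. When $x_4<0$, she chooses response 1 if $x_3<0$ and response 2 if $x_3>0$. Start from $x=(0,b,-a,-\ell)$, where $\ell=a+b+c$, and put
$$e=a+b-\tfrac43c,\qquad \ell'=3c+e,\qquad b'=\tfrac13e+\tfrac29\ell',\qquad a'=\tfrac23\ell'-b-e.$$
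Provided that
$$a,b,c,e>0\quad\text{and}\quad b+e<\ell'/3,\tag{5.1}$$
the path passes through seven phases.

| Phase | Stays out | $j$ | $\dot x$ | Duration | Final $x$ |
|---|---|---|---|---|---|
| 1 | nobody | 1 | $(1,0,1,1)$ | $a$ | $(a,b,0,-b-c)$ |
| 2 | nobody | 2 | $(1,-1,1,1)$ | $b$ | $(a+b,0,b,-c)$ |
| 3 | type 2 | 2 | $(\frac23,-\frac23,0,1)$ | $c$ | $(a+b+\frac23c,-\frac23c,b,0)$ |
| 4 | type 2 | 3 | $(-\frac23,\frac29,0,1)$ | $3c$ | $(e,0,b,3c)$ |
| 5 | nobody | 3 | $(-1,\frac13,1,1)$ | $e$ | $(0,\frac13e,b+e,\ell')$ |
| 6 | type 1 | 3 | $(-\frac23,\frac29,-\frac13,-1)$ | $\ell'$ | $(-\frac23\ell',b',b+e-\frac13\ell',0)$ |
| 7 | type 1 | 1 | $(\frac23,0,-\frac13,-1)$ | $\ell'$ | $(0,b',-a',-\ell')$ |

At each switch exactly one coordinate vanishes. Its derivative has the same strict sign however the tie is resolved, because a response does not affect $P$, and a type's decision affects only the speed at which $Q$ moves. So the path is unique.

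With $c'=\ell'-a'-b'$, the return map is linear:
$$\ell'=\ell+\tfrac23c,\qquad b'=\tfrac59\ell'-c,\qquad c'=\tfrac79\ell'+b-2c.$$
(Cycles of growing length go back to Shapley (1964). For their analysis by linear maps, see Krishna and Sjöström (1998).) The characteristic equation is
$$27\lambda^3+13\lambda^2-37\lambda-27=0.$$
A change of sign gives a root $\lambda\in(1.25,1.26)$. The other two roots have product $1/\lambda$ and sum $-\lambda-13/27$. The square of this sum is below $3.04$, while $4/\lambda>3.17$. These roots are therefore complex, with modulus $\lambda^{-1/2}<1$.

The eigenvector for $\lambda$ with $\ell=1$ has $c=\frac32(\lambda-1)$ and $b=\frac59-c/\lambda$. Hence
$$0.375<c<0.39,\qquad 0.24<b<0.26,\qquad a>0.35,\qquad 0.09<e<0.125.$$
Since $b+e<0.39<\lambda/3$, it satisfies (5.1).

For finite $N$, the velocities and switching planes change by $O(1/N)$. All crossings are transversal and all other inequalities are strict. So for large $N$, the same itinerary holds on a cone around this eigenvector, with a nearby linear return map. That map has an eigenvalue above one, again called $\lambda$, whose eigenvector lies inside the cone. Its other eigenvalues have modulus below one. Orbits that start close enough to the eigenvector thus remain in the cone.

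Extend the orbit of the eigenvector backward. Its earlier cycles have finite total duration, and $x\to0$ along them. Integrating the outcomes of the phases therefore gives a path $\mu^*$ on $(0,\infty)$ that generates this orbit and satisfies $\mu^*(\lambda\tau)=\lambda\mu^*(\tau)$. Choose the scale so that $\tau=1$ is interior to phase 1, and let $C$ be a small closed ball in $D$ around $\mu^*(1)$.

For a fluid path from $C$, the durations $n$ cycles later are $\alpha\lambda^n$ times those of the initial cycle of $\mu^*$, up to errors that decay geometrically. Here $\alpha$ is near one. At the corresponding point of that cycle, $\mu=\alpha\lambda^n\mu^*(1)+O(1)$, uniformly on $C$. This gives (ii) for large $T$.

All three responses, and both actions of types 1 and 2, have positive mass along these paths. Stationarity would therefore force $x=0$, which never occurs. This gives (i). ∎

## 6. Hidden moves as types

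**Proposition 6.1.** *Every protocol that is not staged admits a zero-sum game with a trap.*

In cases (b)–(d) of Lemma 3.1, player 1 will choose his own type. To make him choose each type a third of the time, we let player 2 bet on his choice. The following lemma controls this side game. It is a form of the Lyapunov argument for zero-sum fictitious play (Harris, 1998; see also Leslie and Collins, 2006).

For a matrix $B$, write $\Gamma(p,q)=\max_y(Bq)_y-\min_g(pB)_g$.

**Lemma 6.1.** *Let $(p_n,q_n)$ be uniformly bounded Lipschitz paths on a compact interval, with $\dot p_n$ and $\dot q_n$ probability vectors. Suppose that*
$$\int\Big[\max_y(Bq_n)_y-\dot p_nBq_n\Big]+\Big[p_nB\dot q_n-\min_g(p_nB)_g\Big]\,d\tau\to0.$$
*Then the oscillation of $\Gamma(p_n,q_n)$ over the interval tends to zero.*

*Proof.* Every subsequence has a further subsequence along which the paths converge uniformly and their derivatives converge weakly. For the limit $(p,q)$, both nonnegative brackets vanish almost everywhere. At almost every time, the derivative of $\max_y(Bq)_y$ equals that of each maximizing coordinate, and hence equals $\dot pB\dot q$. The same holds for $\min_g(pB)_g$. So $\Gamma(p,q)$ is constant. ∎

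*Proof of Proposition 6.1.* Fix $N$ and a trap $(D,C,T)$ as in Proposition 5.1. Let $u(y,M,j)$ be the payoff in Example 5.1, with $j$ irrelevant after Out. Give a single action to every move not named in Lemma 3.1. Let $Y$ choose a type and $M$ choose In or Out.

In case (a), let $Y$ be uniform, let $R$ choose $j$, and use the payoff $u$. Forgetting the response after Out preserves fluid paths and stationarity. The preimages of $D$ and $C$ therefore give a trap.

For the other cases, take small $\delta,\omega>0$. For $g\in\{\text{pass},0,1,2\}$, define
$$B(y,\text{pass})=0,\qquad B(y,g)=\tfrac13+\delta-\mathbf 1\{y=g\}\quad(g\ne\text{pass}).$$

In cases (c) and (d), $W$ chooses $g$ and $R$ chooses $j$. A round is *normal* if $g=\text{pass}$. The payoff is $B(y,g)$, plus $\omega u(y,M,j)$ in normal rounds. Let $D'$ be the set of all distributions on terminal nodes.

In case (b), Nature's move $W$ makes the round normal with probability $1-\delta$, and $R$ chooses a pair $(j,g)$. The payoff is $\omega u(y,M,j)$ in normal rounds and
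$$\big(B(y,g)-2\cdot\mathbf 1\{M=\text{In}\}\big)/\delta$$
in the others. Every best response stays Out in abnormal rounds. So we may let $D'$ consist of the distributions that give no mass to In in abnormal rounds, and that put a fraction $\delta$ of each type's mass on abnormal rounds.

Let $p_y$ be the mass of type $y$. Let $q_g$ be the mass of $g$ in cases (c) and (d), and $1/\delta$ times its mass in abnormal rounds in case (b). Along a fluid path, $\dot p$ and $\dot q$ are probability vectors supported on $O(\omega)$-best responses in $B$ to $q/\tau$ and $p/\tau$. By Lemma 6.1, for each $\delta$ we can fix $\omega$ so small that $\Gamma$ changes by at most $\delta^2/2$ along any fluid path on $[1,T]$.

Averaging over rows and inspecting columns gives, for every $y$,
$$\max_{y'}(Bq)_{y'}\ge\delta(\tau-q_{\rm pass}),\qquad-\min_g(pB)_g\ge\max\{0,\;p_y-(\tfrac13+\delta)\tau\}.$$
So if $\Gamma\le2\delta^2$, abnormal rounds have mass $O(\delta)$ and each type has mass $\tau/3+O(\delta)$.

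Let $\bar\mu$ be the measure on the terminal nodes of Example 5.1 that is induced by the normal rounds of $\mu$. Let $\Pi$ be Euclidean projection onto $D$, and put
$$C'=\{\mu\in D':\Gamma\le\delta^2\text{ and }\Pi(\bar\mu)\in C\}.$$
This set is nonempty for small $\delta$. To see this, take $\mu^\circ$ interior to $C$, and mix the outcomes of pure profiles in which player 2 passes, player 1 stays Out in abnormal rounds, and type, message, and response are distributed as $\mu^\circ$. Then $\Gamma=0$, and $\bar\mu$ is $\mu^\circ$ or $(1-\delta)\mu^\circ$.

Along fluid paths from $C'$ we have $\Gamma\le3\delta^2/2$. The constraint on $\Gamma$ thus holds strictly at $\mu(\tau)/\tau$ whenever $\tau\ge2$.

We claim that $(D',C',T)$ is a trap for small $\delta$. Otherwise take $\delta_n\to0$ and fluid paths $\mu_n$ that violate (i) or (ii). Along a subsequence, $\bar\mu_n$ converges uniformly to a nondecreasing function $\nu$ that gives each type mass $\tau/3$. Thus $\dot\nu\in D$ and $\nu(1)\in C$. We show the following.

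> $(*)$ If $\tau_n\to\tau$ and a normal node is justified at $\mu_n(\tau_n)$ for infinitely many $n$, then its image in Example 5.1 is justified at $\nu(\tau)$.

Suppose player 1 keeps his type and changes only the message that he sends in normal rounds. In case (d) he changes it in all rounds, which does not affect $B$. His expected payoff changes by a positive multiple of the change in $u$, computed against the response frequencies in $\bar\mu_n$. These frequencies converge to those in $\nu$.

Suppose player 2 changes only her response to In in normal rounds. She weights type $y$ by
$$\frac{p_y}{\tau_n}\cdot\frac{\bar\mu_n(y,\text{In})}{\bar\mu_n(y)}\quad\text{in cases (b) and (c)},\qquad\frac{\mu_n(y,\text{In})}{\tau_n}\quad\text{in case (d)}.$$
Both expressions converge to $\nu(y,\text{In})/\tau$. Hence a message or response that is strictly suboptimal at $\nu(\tau)$ is eventually excluded from justified normal nodes. This proves $(*)$.

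By $(*)$, $\nu$ is a fluid path from $C$. If $\mu_n(\tau_n)$ were stationary for infinitely many $n$, then $(*)$ would make $\nu$ stationary at a limit point of $\tau_n$, which is impossible. Moreover, $\nu(\tau)/\tau$ is interior to $C$ for some $\tau\ge2$. So is $\Pi(\bar\mu_n(\tau)/\tau)$ for large $n$, and then $\mu_n(\tau)/\tau$ is interior to $C'$. Thus $\mu_n$ eventually satisfies both (i) and (ii), a contradiction. ∎

## 7. Convergence in zero-sum games

**Proposition 7.1.** *For any protocol, the following are equivalent.*

*(a) The protocol is staged.*

*(b) In every zero-sum game with this protocol, play converges almost surely under every thorough learning model.*

*(c) In every zero-sum game with this protocol, play converges almost surely under at least one learning model with full support.*

*If these conditions fail, some zero-sum game with the protocol resists learning.*

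*Proof.* Thorough models exist, so (b) implies (c). Propositions 4.1 and 6.1 give the last assertion, and hence show that (c) implies (a). It remains to prove that (a) implies (b).

A *public history* $w$ lists the actions taken in the first several stages, together with the moves of Nature seen in those stages. Every later move sees all of $w$. Conditional on the past rounds and on reaching $w$, the plans at later information sets retain their intended distributions, and Nature's remaining moves have their conditional distribution given $w$. So $w$ begins a zero-sum game, whose payoff we denote by $u_w$.

We construct numbers $v_w$ by backward induction such that, almost surely,
$$\max_{s^1}u_w(s^1,\beta^2_t)\to v_w\quad\text{and}\quad\min_{s^2}u_w(\beta^1_t,s^2)\to v_w.\tag{7.1}$$
For the empty history, (7.1) says that every limit point of $\beta_t$ is a Nash equilibrium, as required.

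After the last stage, let $v_w$ be the conditional expected payoff. Otherwise, let $B$ be the matrix whose rows and columns are the players' plans for the next stage, and whose entries are the expectations of $v_{w'}$ over the resulting public history $w'$. Let $v_w$ be the value of $B$. The history $w$ is visited infinitely often. Let $x_n$ and $y_n$ be the mixed strategies in $B$ intended at the $n$th visit, and let $\bar x_n$ and $\bar y_n$ be their averages.

We first show that the empirical frequencies represent these averages. Take an information set $h$ of player 1 in this stage, and $a\in A(h)$. Let $x[h]$ be the probability that $x$ selects those of his earlier actions in the stage that lead to $h$. Let $x[a]$ be the probability that it selects these and also $a$. Because $h$ sees no move of the rival in this stage, planned play at the $n$th visit takes $a$ with probability $\chi_hx_n[a]$, where $\chi_h>0$ depends only on Nature.

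Experiments are negligible, so the strong law for bounded martingale differences gives, after $n$ visits,
$$\kappa(a)/n=\chi_h\bar x_n[a]+o(1),\qquad\kappa(h)/n=\chi_h\bar x_n[h]+o(1).$$
Thus $\beta(a)\bar x_n[h]=\bar x_n[a]+o(1)$. Induction along the player's moves yields $\beta^1[a]=\bar x_n[a]+o(1)$. Payoffs in $B$ are bilinear in these weights, so we may replace the stage part of $\beta^1$ by $\bar x_n$, with an error of $o(1)$. The same holds for $\beta^2$ and $\bar y_n$.

By the induction hypothesis, the most that player 1 can obtain against $\beta^2$, if he uses $x$ in this stage, is $xB\bar y_n+o(1)$, uniformly in $x$. By (E), the mean of his belief differs from $\beta^2$ by $o(1)$ at every information set. Optimality at his first information sets after $w$ then makes $x_{n+1}$ an $o(1)$-best response to $\bar y_n$ in $B$. Symmetrically, $y_{n+1}$ is an $o(1)$-best response to $\bar x_n$.

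Apply Lemma 6.1 on $[0,1]$ to the interpolations of $n^{-1}\sum_{k\le n\tau}(x_k,y_k)$. These start at zero, so $\Gamma(\bar x_n,\bar y_n)\to0$. Since $v_w$ lies between the two terms of $\Gamma$, both converge to $v_w$. This proves (7.1). ∎

## 8. Common interests

In a game of common interests, the two players have the same payoff function. The failure here comes from a player's record at her second move. It can describe what she does late in a spell of using some first move, and so mislead her partner early in the next such spell.

*Example 8.1.* Nature secretly makes the round *real* with probability $r$, and a *rehearsal* otherwise. Player 1 chooses $x\in\mathbb Z_3$ and whether to *call*. Simultaneously, player 2 chooses $c\in\mathbb Z_3$. If the round is real, or if player 1 has called and $x=c$, then player 2 is asked for an answer, 0 or 1. She knows only $c$ and that she has been asked. In real rounds, both players receive the following prize.

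| | $x=c-1$ | $x=c$ | $x=c+1$ |
|---|---|---|---|
| answer 0 | 10 | 0 | 0 |
| answer 1 | 8 | 9 | 0 |

In every round, a call adds $r^2(\mathbf 1\{x=c\}-0.95)$ to both payoffs.

The profiles with $x=c-1$, no call, and answer 0 maximize the expected payoff. They are strict equilibria of the reduced strategic form.

**Proposition 8.1.** *For small $r$, this game of common interests resists learning.*

*Proof.* We construct a trap. Let $D$ be the set of distributions in which real rounds have mass $r$, and let $T=10^6$. Let $P_x$ and $Q_c$ be the masses of $x$ and $c$. Let $N_c$ be the mass of answers given after $c$, and $E$ the total mass of answer 0. Define $C\subseteq D$ by
$$6P_0\le P_1\le7P_0,\qquad P_2\le0.04,\qquad Q_1\ge0.96,\tag{8.1}$$
$$N_c\ge1/T\ \text{ for all }c,\qquad E\le2r.\tag{8.2}$$
This set is nonempty. Put weights $0.01$, $0.12$, $0.85$, and $0.02$ on $(x,c)=(0,0)$, $(0,1)$, $(1,1)$, and $(2,2)$, always with a call and answer 1.

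Given $x$, a call is optimal only if $Q_x\ge0.95\tau$, and is strictly optimal if the inequality is strict. Given $c$, answer 1 is strictly optimal if $9P_c>2P_{c-1}$.

*The limiting system.* Suppose for now that the payoff from calling is ignored in the choice of $x$ and $c$, and that player 1 always expects answer 1. Then $x$ and $c$ maximize
$$V^1(x)=9Q_x+8Q_{x+1},\qquad V^2(c)=\max\{10P_{c-1},\;8P_{c-1}+9P_c\}.$$
From any point satisfying (8.1), the path has three phases.

*Phase A: $x=1$ and $c=1$.* Here $V^1(1)-V^1(0)\ge Q_1-9Q_0\ge0.6$, and $V^1(2)\le0.36$. Also $V^2(1)=8P_0+9P_1$ and $V^2(2)=10P_1$, while $V^2(0)<2$. The phase ends when $P_1=8P_0$, no later than $\tau=9/7$. Let $m$ be the value of $Q_0+Q_1$ at that time. Then $0.96\le m\le9/7$ and $Q_0\le m/24$.

*Phase B: $x=1$ and $c=2$.* The score $V^2(2)$ rises faster than its competitors, and $V^1(0)$ is constant. The phase ends when $V^1(2)=V^1(1)$, that is, when $Q_2=9m-17Q_0$. At this time $9m\le\tau\le10m$. Since $P_0+P_2<0.19$, we have $8m\le P_1\le10m$.

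*Phase C: $x=2$ and $c=2$.* The score $V^1(2)$ rises faster than its competitors. Since $P_1>8P_0$, the choice $c=2$ is strictly optimal for as long as $P_2<8P_1$. Stop when $P_2=6.5P_1$. The time is then $P_0+7.5P_1$, which is at least $60m$ and less than $100$.

At both switches, the relevant difference of scores has derivative one however the tie is resolved. So the path is unique. At the stopping time, the normalized state satisfies (8.1) strictly, with all indices advanced by one. We call this a *lap*. Three laps restore the original indices at a time in $(2,T)$.

We record three facts about the first lap. They hold for the others after relabeling and rescaling.

1. The action $x=0$ has positive mass and is strictly suboptimal throughout.
2. In phase C we have $Q_2=\tau-m$, so player 1 calls once $\tau>20m$. He therefore calls, with $x=c=2$, for a time of at least $40m$.
3. Whenever $Q_c\ge0.95\tau$, we have $9P_c>2P_{c-1}$. For $c=1$ the conclusion holds throughout, and for $c=0$ the premise never holds. For $c=2$, the premise gives $\tau\ge20m$, and so $P_2\ge10m\ge P_1$.

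*Small positive $r$.* Take any sequence $r_n\to0$ and fluid paths from the corresponding sets $C$. Stop the $n$th path at the first time $\tau_n$ at which $E=3r_n\tau$, or at $T$ if there is no such time. Until then, the frequency of answer 0 after any $c$ is at most $3r_nT^2$. So the payoffs from $x$ and $c$, multiplied by $\tau/r_n$, differ from $V^1$ and $V^2$ by $O(r_n)$. Along a subsequence, $(P,Q)$ on $[1,\tau_n]$ is therefore uniformly within $o(1)$ of a path of the limiting system.

By compactness, the implication in fact 3 holds on $[1,\tau_n]$ for large $n$. Hence no justified node has answer 0 in a rehearsal, and $\dot E\le r_n$. It follows that $E\le r_n(\tau+1)$, so the path is not stopped before $T$.

Fact 1 now gives (i). After three laps, the normalized state satisfies (8.1) strictly, and $E/\tau<2r_n$. By fact 2, each $N_c$ exceeds one, so $N_c/\tau>1/T$. This gives (ii). Thus no sequence of counterexamples exists, and $(D,C,T)$ is a trap for small $r$. Proposition 4.1 completes the proof. ∎

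Early in phase B, player 1 stops calling, and from then on the players are at an efficient strict equilibrium. By the end of the phase, it accounts for more than four-fifths of all the rounds ever played. Player 1 leaves it because almost all the answers he has seen after $c=2$ come from rehearsals in earlier laps.

## 9. Concluding remarks

In Examples 5.1 and 8.1, every information set is reached with frequency bounded away from zero along the cycle. The players have as much data as they could want, which is why vanishing experimentation does not help.

Patience does not help either. Suppose the players have independent Dirichlet priors and maximize expected discounted payoffs, with any fixed discount factor below one. After a long history near $C$, their posteriors are concentrated on every continuation, because counts never fall. The value of learning the rival's strategy exactly is then uniformly small, and it bounds the current payoff that an optimal policy will sacrifice. So Steps 2 and 3 of the proof of Proposition 4.1 apply. Since the posteriors are again Dirichlet, there are priors of full support from which such players fail to converge with probability close to one.

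Our results have limits. They establish failure with positive probability, and with conditional probability close to one, but not with probability one. The classification covers protocols, in which the order of moves is fixed. We have not found the corresponding classification for common interests.

Fudenberg and Kreps (1994) introduced statistical tests that let players discard their model of a stationary rival, and used the tests to rule out non-Nash steady states. Proposition 7.1 gives another reason for such a provision. Outside the staged protocols, an asymptotically myopic procedure with full support that always finds equilibrium, even in zero-sum games alone, must sometimes disbelieve the frequencies it has observed.
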